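\documentclass[envcountsect]{svjour3}

\smartqed
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\newcommand{\eqdef}{\overset{\mathrm{def}}{=}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{The Game of Two Identical Cars in a Bounded Arena: Point Capture and Escape by Trailing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\institute{}

\maketitle

\begin{abstract}
    The game of two identical cars is considered under the requirement that both players remain in a bounded planar arena. The cars have unit speed and unit minimum-turn radius, and the pursuer observes the evader without delay. The question is which states remain safe for an evader who can no longer drive away. Suppose that the arena is convex and contains the disc of radius $30$ about the pursuer, and that the players start at distance at least $4$. Let $D$ be the length of the shortest path along which the evader could drive to the pursuer's initial position and heading. We prove that the evader wins if the capture radius is below $2\sin(\min\{D,2\pi\}/2)$ and loses if it is above this number, whatever the shape of the arena. If $D \geq 2\pi$, then the pursuer forces an exact collision within a bounded time, although it has no advantage in speed or agility. For these arenas, the barrier at distances greater than $4$ is obtained in closed form. We also show that the critical capture radius, above which no state is safe, equals $2$ in every bounded convex arena that contains one of the pursuer's initial turning circles.
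\end{abstract}

\section{Introduction}

Pursuit between two vehicles of bounded curvature goes back to the game of two cars of R.~Isaacs \cite{isaacs}. E.~Cockayne \cite{cockayne} determined when point capture is possible from every initial state in the plane; in particular, the pursuer has to be strictly faster. The game of two identical cars (GTIC), in which the speeds and the minimum-turn radii coincide, was introduced by A.W.~Merz \cite{merz}. His barrier was turned into a test problem for Hamilton--Jacobi solvers by I.~Mitchell \cite{mitchell}. M.~Buzikov and A.~Galyaev \cite{bg} described this barrier analytically for every capture radius and derived feedback controls on it, with collision avoidance in view. Surveillance games for identical cars were studied by I.~Greenfeld \cite{greenfeld} and U.~Ruiz \cite{ruiz}. Recently, D.~Patra et al. \cite{patra} gave a feedback law by which a car captures a slower evader within a positive radius. In all of these works the players move in the whole plane.

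Pursuit at equal speeds in a bounded region is the subject of R.~Rado's lion and man problem \cite{littlewood}, where the players can turn instantly. A.S.~Besicovitch showed that the man can avoid point capture in a disc. On the other hand, a lion that runs straight at the man comes arbitrarily close to him in every compact convex arena; see S.~Alexander et al. \cite{abg} for much more general spaces. H.T.~Croft \cite{croft} proved that point capture in the disc becomes possible when the man's path is required to have bounded curvature (see also the account of B.~Bollob\'as et al. \cite{blw}). This is the closest earlier result known to us. It restricts the man, and it does not subject the lion to the same bound. The opposite situation, a differential drive pursuer and an omnidirectional evader in a convex environment, was examined by U.~Ruiz and V.~Isler \cite{ruizisler}.

The two lines of research suggest a question that does not seem to have been considered. In the plane, the evader of the GTIC is safe whenever it starts far enough from the pursuer, because it can turn away and drive straight forever. A vehicle that has to stay in a given region cannot do this. What is left of the escape set when the plane is replaced by a bounded arena, however large?

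We show that an escape set survives, and that it has a different nature. The evader escapes by getting onto the pursuer's track and following it. To state the result, take the speed and the minimum-turn radius as units, and let $D$ be the Dubins distance from the evader's initial configuration to the pursuer's one. Assume that the arena is convex and contains the disc of radius $30$ about the pursuer (a weaker star-shapedness condition suffices), and that the initial distance is at least $4$. Then the capture radius that separates escape from capture is exactly
\begin{equation}\label{eq:threshold}
    \ell^* \eqdef 2\sin\frac{\min\{D, 2\pi\}}2,
\end{equation}
and point capture can be forced if and only if $D \geq 2\pi$ (Theorem~\ref{thm:dubins}). Thus every evader that starts at distance $2\pi$ or more is caught exactly, and for these states Croft's conclusion holds for a lion that is no more agile than the man. At distances below $4$ we settle the states described in Theorem~\ref{thm:proper}, which do not exhaust that region. The pursuer's strategy combines two classical ideas, parallel navigation (see \cite{petrosyan}) and Rado's rule of staying between a centre and the man \cite{littlewood}. Our centre moves, as it does in the discrete-time strategy of M.~Casini and A.~Garulli \cite{casini}. The main difficulty is to respect the evader's own curvature bound and the boundary of the arena up to the moment of collision.

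Section~\ref{sec:formulation} defines the game, and Section~\ref{sec:trailing} gives the evader's strategy. Section~\ref{sec:capture} shows how the pursuer converts a stationary line of sight into a collision. Section~\ref{sec:forcing} explains how it reaches such a state. The capture criterion and the barrier are derived in Section~\ref{sec:barrier}, and the critical capture radius in Section~\ref{sec:critical}. Section~\ref{sec:conclusions} lists what remains open.

\section{Problem formulation}\label{sec:formulation}

We identify the plane with $\mathbb{C}$ and write $P$, $E$ for the positions of the pursuer and the evader. The equations of motion are
\begin{equation*}
    \dot P = e^{i\theta_P}, \quad \dot\theta_P = u, \qquad \dot E = e^{i\theta_E}, \quad \dot\theta_E = v,
\end{equation*}
where the controls $u$, $v$ are measurable functions with values in $[-1, +1]$. The headings are continuous real functions. Unlike in \cite{bg}, they are counted counterclockwise, so $u = +1$ is a left turn. A configuration is a position together with a heading modulo $2\pi$, and a path is admissible if a car can drive it. The Dubins distance $D$ is the least length of an admissible path in the whole plane from the initial configuration of the evader to that of the pursuer. The minimum is attained \cite{dubins}. We put $r \eqdef |E - P|$, so that $D \geq r(0)$.

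The arena is a compact set $\Omega$ of diameter $\Delta$ that contains both initial positions. For a capture radius $\ell \geq 0$, the game terminates at
\begin{equation*}
    t_f \eqdef \inf\{t \geq 0:\: r(t) \leq \ell \ \text{ or } \ E(t) \notin \Omega\}.
\end{equation*}
The pursuer wins if $t_f < +\infty$ and $P([0, t_f]) \subset \Omega$. Otherwise the evader wins. Against an evader that stays in the arena, a win of the pursuer is therefore a capture, and for $\ell = 0$ it is a collision.

A strategy of the pursuer is a map $v \mapsto u$ such that $u$ on $[0, t]$ depends only on $v$ on $[0, t]$, for every $t$. From the evader we ask more. Its strategy is a map $u \mapsto v$ with a delay $\tau > 0$, which means that $v$ on $[0, t + \tau]$ depends only on $u$ on $[0, t]$, for every $t \geq 0$. Two such strategies generate a play, step by step, so they cannot both be winning. (Without a delay this is a delicate matter \cite{blw}.)

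Fix the arena and the pursuer's initial configuration. The initial state is then given by the evader's configuration. The capture set $\mathcal{W}_\ell$ consists of the states where the pursuer has a strategy that wins against every control, and the escape set $\mathcal{F}_\ell$ consists of the states where the evader has one. These sets are disjoint, and $\mathcal{W}_0 \subset \mathcal{W}_\ell$. The barrier is $\mathcal{B}_\ell \eqdef \overline{\mathcal{W}_\ell} \cap \overline{\mathcal{F}_\ell}$.

We say that $\Omega$ is \emph{$R$-roomy} at a point $X$ if it contains every segment that joins a point of $\Omega$ to a point of the closed disc of radius $R$ about $X$. A convex arena is $R$-roomy at $X$ as soon as it contains this disc. The word \emph{roomy} alone means $30$-roomy at $P(0)$. No attempt is made to optimize this constant.

\section{Escape by trailing}\label{sec:trailing}

The evader's strategy rests on a classical chord estimate, a special case of Schur's comparison theorem. Consider an admissible path of length $L \leq 2\pi$. At arc distance $\tau \leq \pi$ from its midpoint, the heading differs from the heading at the midpoint by at most $\tau$. Projecting onto the tangent at the midpoint, we see that the distance between the endpoints is at least
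\begin{equation}\label{eq:chord}
    \int_{-L/2}^{L/2}\cos\tau\:\mathrm{d}\tau = 2\sin\frac L2.
\end{equation}

\begin{proposition}\label{prop:trailing}
    Suppose that an admissible path of length $L \in (0, 2\pi)$ lies in $\Omega$ and leads from the evader's initial configuration to the pursuer's one. Then the state belongs to $\mathcal{F}_\ell$ for all $\ell < 2\sin(L/2)$.
\end{proposition}
\begin{proof}
    The evader drives along the given path and then uses $v(t) = u(t - L)$. This is a strategy with delay $L$, and $E(t) = P(t - L)$ for $t \geq L$. At every moment the players are the endpoints of an admissible path of length $L$, so $r > \ell$ by \eqref{eq:chord}. The evader can leave $\Omega$ only $L$ units of time after the pursuer has left it. \qed
\end{proof}

\section{Capture from a locked state}\label{sec:capture}

For $r > 0$ we write $E - P = re^{i\lambda}$ and measure the headings from the line of sight: $\alpha \eqdef \theta_E - \lambda$, $\beta \eqdef \theta_P - \lambda$. Then
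\begin{equation}\label{eq:los}
    \dot r = \cos\alpha - \cos\beta, \quad \omega \eqdef \dot\lambda = \frac{\sin\alpha - \sin\beta}r, \quad \dot\alpha = v - \omega, \quad \dot\beta = u - \omega.
\end{equation}
A state is called \emph{locked} if $r = 0$, or if $\sin\beta = \sin\alpha$ and $\cos\beta \geq 0$. Parallel navigation preserves the lock and obeys the curvature bound, but it may carry the pursuer out of the arena. Rado's rule keeps the pursuer inside, but at short range it may demand $|u| > 1$, and by itself it does not produce a collision \cite{croft,blw}. In this section we interpolate between them.

\subsection{Guidance law}

For $r > 0$ and $S \geq 9$, let
\begin{equation*}
    \mu \eqdef \frac S{S + r}, \qquad \nu \eqdef \max\left\{0, 1 - \frac r9\right\},
\end{equation*}
so that $0 \leq \nu < \mu < 1$. With $\med$ denoting the median of three numbers, put
\begin{equation*}
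    h(\alpha, r, S) \eqdef
    \begin{cases}
        \mu\sin\alpha, & \cos\alpha \geq 0;\\
        \sgn(\sin\alpha)\med(\mu|\sin\alpha|, \nu, |\sin\alpha|), & \cos\alpha \leq 0.
    \end{cases}
\end{equation*}
The two expressions agree for $\cos\alpha = 0$. The function $h$ is locally Lipschitz, has the sign of $\sin\alpha$, and satisfies
\begin{equation}\label{eq:h_bounds}
    \mu|\sin\alpha| \leq |h| \leq \min\{|\sin\alpha|, \mu\}.
\end{equation}
The guidance law will be $\beta = \arcsin h$. We first check that the pursuer can take up this heading.

\begin{lemma}\label{lem:transition}
    From a locked state, the pursuer can reach within time $\pi/2$ a state where $r = 0$ or $\beta = \arcsin h(\alpha, r, 9)$.
\end{lemma}
\begin{proof}
    Let $\hat\alpha \eqdef \arcsin(\sin\alpha)$ and $B \eqdef \arcsin h(\alpha, r, 9)$. By \eqref{eq:h_bounds}, $B$ always lies between $0$ and $\hat\alpha$. Initially we may take $\beta = \hat\alpha$, and after a reflection of the plane, $\hat\alpha \geq 0$. Thus $\beta \geq B$. The pursuer uses $u = -1$ as long as $r > 0$ and $\beta > B$. By \eqref{eq:los}, the difference $y = \hat\alpha - \beta$ satisfies
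    \begin{equation*}
        \dot y \geq -(1 + |\omega|) + 1 + \omega \geq -2|\omega| \geq -\frac{2|y|}r.
    \end{equation*}
    Since $y(0) = 0$, Gronwall's inequality gives $y \geq 0$. Hence $B < \beta \leq \hat\alpha$, which is possible only if $B \geq 0$. So $0 < \beta \leq \hat\alpha \leq \pi/2$, and therefore $\omega \geq 0$ and $\dot\beta \leq -1$. This cannot last longer than $\pi/2$. \qed
\end{proof}

Suppose that the second alternative has occurred. We restart the clock and rotate the plane so that $\lambda(0) = 0$. Given the evader's heading $\theta_E(\cdot)$, consider the system
\begin{equation}\label{eq:law}
    \dot r = \cos\alpha - \sqrt{1 - h^2}, \quad \dot\lambda = \frac{\sin\alpha - h}r, \quad \dot\sigma = \sqrt{1 - h^2}, \quad \sigma(0) = 9,
\end{equation}
where
\begin{equation*}
    \alpha = \theta_E(t) - \lambda, \qquad S \eqdef \sigma + |\lambda|, \qquad h = h(\alpha, r, S).
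\end{equation*}
Put $\beta = \arcsin h$. It follows from \eqref{eq:h_bounds} that
\begin{equation}\label{eq:law_bounds}
    |\cos\alpha| \leq \cos\beta, \quad \dot r \leq 0, \quad \omega\sin\alpha \geq 0, \quad |\omega| \leq \frac{1 - \mu}r \leq \frac19.
\end{equation}
The right side of \eqref{eq:law} is bounded, and it is locally Lipschitz because $|h| \leq \mu < 1$. So there is a unique solution until $r$ reaches zero, and it depends only on the past of $\theta_E$. The point $P = E - re^{i\lambda}$ has velocity $e^{i(\lambda + \beta)}$, and its heading $\theta_P = \lambda + \beta$ is locally Lipschitz while $r > 0$. Thus \eqref{eq:law} defines a strategy of the pursuer, provided that the turn rate is admissible.

\begin{lemma}\label{lem:admissible}
    For every control of the evader, $u = \dot\theta_P$ satisfies $|u| \leq 1$ almost everywhere.
\end{lemma}
\begin{proof}
    By symmetry it suffices to consider the times when $\sin\alpha \geq 0$. They are covered by three regimes:
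    \begin{itemize}
        \item[(I)] $\sin\beta = \mu\sin\alpha$, and either $\cos\alpha \geq 0$ or $\sin\beta \geq \nu$;
        \item[(II)] $\sin\beta = \nu > 0$ and $\cos\alpha < 0$;
        \item[(III)] $\sin\beta = \sin\alpha \leq \nu$ and $\cos\alpha < 0$.
    \end{itemize}
    Locally Lipschitz functions that agree on a set have equal derivatives almost everywhere on that set. We may therefore differentiate the identities of each regime.

    In regime (III) we have $\omega = 0$ and $\cos\beta = -\cos\alpha > 0$, whence $u = -v$. In regime (II) we have $9\dot\beta\cos\beta = \cos\beta - \cos\alpha$, and \eqref{eq:law_bounds} gives $|u| \leq |\dot\beta| + |\omega| \leq 1/3$.

    In regime (I) we have $\sin\beta = S\omega$ and $\sin\alpha = (S + r)\omega$. Moreover, $\dot S = \cos\beta + \epsilon\omega$ and $\dot S + \dot r = \cos\alpha + \epsilon\omega$, where $\epsilon = \sgn\lambda$. Differentiation yields
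    \begin{equation*}
        (u - 2\omega)\cos\beta = \epsilon\omega^2 + S\dot\omega, \qquad (v - 2\omega)\cos\alpha = \epsilon\omega^2 + (S + r)\dot\omega.
    \end{equation*}
    Eliminating $\dot\omega$, we obtain
    \begin{equation}\label{eq:curvature}
        (u - 2\omega)\cos\beta = \mu(v - 2\omega)\cos\alpha + \epsilon(1 - \mu)\omega^2.
    \end{equation}
    Let $A = \cos\beta > 0$ and $C = \mu|\cos\alpha|$. Then $A^2 - C^2 = 1 - \mu^2$ and $A + C \leq (1 + \mu)A$, so
    \begin{equation}\label{eq:slack}
        1 - \mu \leq A(A - C) \leq A - C.
    \end{equation}
    If $\cos\alpha \geq 0$, then \eqref{eq:curvature}, \eqref{eq:slack} and $0 \leq \omega \leq 1/9$ give
    \begin{equation*}
        A|u| \leq C + (A - C)(2\omega + \omega^2) \leq A.
    \end{equation*}
    If $\cos\alpha < 0$, then $A^2 \leq 1 - \nu^2 \leq 2r/9$. By \eqref{eq:law_bounds} and \eqref{eq:slack},
    \begin{equation*}
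        2\omega(A + C) \leq \frac{4A(1 - \mu)}r \leq \frac{4A^2}r(A - C) \leq \frac89(A - C).
    \end{equation*}
    Now \eqref{eq:curvature} gives $A|u| \leq C + (A - C)(8/9 + 1/81) \leq A$. \qed
\end{proof}

\subsection{Confinement and termination}

The pursuer lies on the segment that joins the evader to the point
\begin{equation*}
    Q \eqdef P - Se^{i\lambda} = E - (S + r)e^{i\lambda},
\end{equation*}
which plays the role of Rado's centre. We will see that $Q$ stays close to its initial position. This keeps the pursuer in the arena and bounds $S$. Owing to the term $|\lambda|$ in $S$, it also bounds the angle through which the line of sight can turn.

\begin{proposition}\label{prop:locked}
    If the initial state is locked and $\Omega$ is $22$-roomy at $P(0)$, then the pursuer wins for $\ell = 0$, with $t_f \leq \pi/2 + 21\Delta^3$.
\end{proposition}
\begin{proof}
    The pursuer applies Lemma~\ref{lem:transition} and then \eqref{eq:law}. We count time from the start of \eqref{eq:law}, so $\Omega$ is $20$-roomy at the new point $P(0)$. We have
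    \begin{equation*}
        \dot Q = e^{i\lambda}\left(i\kappa - \frac{\mathrm{d}|\lambda|}{\mathrm{d}t}\right), \quad \text{where } \kappa \eqdef \sin\beta - S\omega = \sin\alpha - (S + r)\omega.
    \end{equation*}
    In regime (I), $\kappa = 0$. In regimes (II) and (III),
    \begin{equation*}
        0 \leq \frac{S + r}r(h - \mu\sin\alpha) = \kappa \leq \sin\beta \leq \nu, \qquad -\dot r \geq \cos\beta \geq \sqrt{1 - \nu^2}.
    \end{equation*}
    The same bounds hold for $|\kappa|$ and $\dot r$ when $\sin\alpha < 0$. Since $r$ never increases,
    \begin{equation}\label{eq:slip}
        \int|\kappa|\:\mathrm{d}t \leq \int\frac{\nu}{\sqrt{1 - \nu^2}}(-\dot r)\:\mathrm{d}t \leq 9\int_0^1\frac{\nu\:\mathrm{d}\nu}{\sqrt{1 - \nu^2}} = 9.
    \end{equation}
    The other term of $\dot Q$ integrates to $-\int_0^{\lambda(t)}e^{i\xi}\sgn\xi\:\mathrm{d}\xi$, which has modulus at most $2$. Hence $|Q(t) - P(0)| \leq 9 + 9 + 2 = 20$. For $t < t_f$ the evader is in $\Omega$, so the whole segment $[Q, E]$ is in $\Omega$. In particular, $P \in \Omega$ and $S + r \leq \Delta$. The last inequality implies
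    \begin{equation}\label{eq:budgets}
        |\lambda(t)| \leq \Delta, \qquad \int_0^t|\cos\alpha|\:\mathrm{d}\tau \leq \sigma(t) - 9 \leq \Delta - 9.
    \end{equation}

    It remains to bound $t_f$. Let $n < t_f$ be a nonnegative integer and divide $[0, n]$ into unit intervals. Mark an interval if $|\cos\alpha| \geq 1/2$ somewhere on it. Since $|\dot\alpha| \leq 10/9$, a marked interval contributes at least $9/80 > 1/9$ to the integral in \eqref{eq:budgets}. So at most $9\Delta - 81$ intervals are marked, and the others form at most $9\Delta - 80$ runs of consecutive intervals. On a run, $|\sin\alpha| \geq \sqrt3/2$. Thus $\sin\alpha$ keeps its sign, $\lambda$ is monotone by \eqref{eq:law_bounds}, and the integral of $|\omega|$ over the run is at most $2\Delta$. Integrating $|\sin\alpha| \leq \Delta|\omega| + |\kappa|$ and using \eqref{eq:slip}, we find that the run has length at most $2(2\Delta^2 + 9)/\sqrt3$. As $\Delta \geq 44$,
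    \begin{equation*}
        n + 1 \leq 9\Delta\left(1 + \frac{2(2\Delta^2 + 9)}{\sqrt3}\right) < 21\Delta^3.
    \end{equation*}
    Therefore $t_f \leq 21\Delta^3$ on the restarted clock, and $P([0, t_f]) \subset \Omega$ because $\Omega$ is closed. \qed
\end{proof}

\section{Forcing a locked state}\label{sec:forcing}

The maneuvers of this section keep the pursuer within distance $7$ of its initial position, and the arena plays no part in them. We use the frame of the mean heading:
\begin{equation*}
    m \eqdef \frac{\theta_P + \theta_E}2, \quad \psi \eqdef \frac{\theta_P - \theta_E}2, \quad \gamma + i\eta \eqdef (P - E)e^{-im}.
\end{equation*}
Up to sign, $\gamma$ is the function whose level sets give the primary part of the barrier in \cite{bg}. The equations of motion become
\begin{equation}\label{eq:mean}
    \dot m = \frac{u + v}2, \quad \dot\psi = \frac{u - v}2, \quad \dot\gamma = \dot m\eta, \quad \dot\eta = 2\sin\psi - \dot m\gamma.
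\end{equation}
A reflection of the plane replaces $(\gamma, \eta, \psi)$ by $(\gamma, -\eta, -\psi)$. Adding $2\pi$ to $\theta_P$ replaces it by $(-\gamma, -\eta, \psi + \pi)$. The state is locked whenever
\begin{equation}\label{eq:lock}
    |\psi| = \pi,\ \gamma \geq 0 \qquad \text{or} \qquad \gamma = 0,\ \eta\sin\psi \leq 0.
\end{equation}
Indeed, for $r > 0$ the relative velocity $2i\sin\psi\,e^{im}$ is in both cases a real multiple of $P - E$, and $r\cos\beta = -\gamma\cos\psi - \eta\sin\psi \geq 0$.

Two quantities are monotone during a hard left turn of the pursuer. The difference of the centres of the players' left turning circles is
\begin{equation}\label{eq:centres}
    c \eqdef (P + ie^{i\theta_P}) - (E + ie^{i\theta_E}) = (\gamma - 2\sin\psi + i\eta)e^{im}.
\end{equation}
With $g(a) \eqdef a - \sin a$ and a fixed $\phi \in \mathbb{R}$, put
\begin{equation*}
    \Lambda \eqdef 2\psi + |c|, \qquad N_\phi \eqdef \re\left((P - E)e^{-i\phi}\right) + g(\theta_P - \phi) + g(|\theta_E - \phi|).
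\end{equation*}
If $u = +1$, then $\dot m \geq 0$, $|\dot c| = 1 - v = 2\dot\psi$, and
\begin{equation*}
    \dot N_\phi = (1 + v\sgn(\theta_E - \phi))(1 - \cos(\theta_E - \phi)) \geq 0.
\end{equation*}
Thus $m$, $\psi$, $\Lambda$ and $N_\phi$ do not decrease, whatever the evader does. We also note that
\begin{equation}\label{eq:N_end}
    N_\phi = 2\pi - \gamma \qquad \text{if } m - \phi = \pi \text{ and } |\psi| \leq \pi.
\end{equation}

\subsection{Proper paths}

A CSC path consists of an arc of unit radius, a segment of length $s$, and another arc of unit radius. Any of the three parts may have zero length. For a CSC path from the evader's configuration to the pursuer's one, we take $\theta_E$, $\phi$, $\theta_P$ to be the values of one continuous heading function at the start, on the segment, and at the end. The arcs then have lengths $|\theta_E - \phi|$ and $|\theta_P - \phi|$, whose sum is $2T$ with $T \eqdef \max\{|\psi|, |m - \phi|\}$. Such a path exists exactly when $s \geq 0$ and
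\begin{equation}\label{eq:csc}
    (P - E)e^{-i\phi} = s + k(\theta_P - \phi) + k(\theta_E - \phi),
\end{equation}
where $k(a) \eqdef \sin|a| + i(1 - \cos a)\sgn a$. We call the path \emph{proper} if $T \leq \pi$ and $\gamma \geq 0$.

\begin{lemma}\label{lem:proper}
    Every CSC path of length at most $2\pi$ is proper. If $r \geq 4$, then a proper path exists.
\end{lemma}
\begin{proof}
    Let the length be $L = 2T + s \leq 2\pi$. We integrate the cosine of the angle between the heading and the direction $m$ along the path, and then use the concavity of the sine on $[0, \pi]$:
    \begin{equation*}
        \gamma = 2\sin T + s\cos(m - \phi) \geq 2\sin T + s\cos T \geq 2\sin\frac L2 \geq 0.
    \end{equation*}

    Now let $r \geq 4$. Adding a multiple of $2\pi$ to $\theta_P$, we can arrange that $|\psi| \leq \pi$ and $\gamma \geq 0$. Then $P - E = re^{i\phi_0}$ with $|\phi_0 - m| \leq \pi/2$. The function
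    \begin{equation*}
        f(\phi) \eqdef r\cos(\phi - \phi_0) + g(|\theta_P - \phi|) + g(|\theta_E - \phi|)
    \end{equation*}
    is twice continuously differentiable, and
    \begin{equation*}
        -f''(\phi) + if'(\phi) = (P - E)e^{-i\phi} - k(\theta_P - \phi) - k(\theta_E - \phi).
    \end{equation*}
    In particular, $f'(\phi_0 - \pi/2) \geq r - 4 \geq 0$ and $f'(\phi_0 + \pi/2) \leq 4 - r \leq 0$. Hence a point $\phi$ where $f$ attains its maximum over $[\phi_0 - \pi/2, \phi_0 + \pi/2]$ satisfies $f'(\phi) = 0$ and $f''(\phi) \leq 0$, even if it is an endpoint. This is \eqref{eq:csc} with $s = -f''(\phi)$, and $|m - \phi| \leq \pi$. \qed
\end{proof}

\subsection{First turn}

Given a proper path, the pursuer prolongs its last arc, that is, keeps turning at the maximal rate in the direction of that arc. If the arc has zero length, either direction may be taken. Let $t_0 \in [0, +\infty]$ be the first time when $\gamma = 0$ or $|\psi| = \pi$.

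\begin{lemma}\label{lem:first}
    Let $L$ be the length of the proper path. If $L \geq 2\pi$, then $t_0 \leq 2\pi$. If $\pi \leq L < 2\pi$, then $t_0 < +\infty$ or $\inf_t r(t) \leq 2\sin(L/2)$.
\end{lemma}
\begin{proof}
    After a reflection we have $\phi \leq \theta_P(0)$ and $u = +1$. For $t < t_0$ we have $\gamma > 0$ and $|\psi| < \pi$. The real part of \eqref{eq:csc} shows that $N_\phi(0) = L$.

    Let $L \geq 2\pi$ and suppose that $t_0 > 2\pi$. The angle $m - \phi = \theta_P - \phi - \psi$ is at most $\pi$ for $t = 0$ and exceeds $\pi$ for $t = 2\pi$. When it equals $\pi$, \eqref{eq:N_end} gives $N_\phi < 2\pi \leq N_\phi(0)$, contrary to monotonicity.

    Let $\pi \leq L < 2\pi$, and suppose that $t_0 = +\infty$ and $\rho \eqdef \inf_t r(t) > 2\sin(L/2)$. We derive a contradiction in three steps.

    \emph{Step 1: the limiting motion.} The angle $\psi$ increases to a limit $\psi_\infty \in (-\pi, \pi]$. Since $|\dot c| = 2\dot\psi$, the vector $c$ has a limit $c_\infty$, while $m = \theta_P - \psi \to +\infty$. Choose times $t_j \to +\infty$ at which $c_\infty e^{-im} = -|c_\infty|$. By \eqref{eq:centres}, $\gamma > 0$ and $\gamma^2 + \eta^2 \geq \rho^2$,
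    \begin{equation}\label{eq:limit}
        \eta(t_j) \to 0, \qquad \gamma(t_j) \to 2\sin\psi_\infty - |c_\infty| \geq \rho.
    \end{equation}
    Hence $0 < \psi_\infty < \pi$, and the limit $\Lambda_\infty = 2\psi_\infty + |c_\infty|$ is less than $2\psi_\infty + 2\sin\psi_\infty < 2\pi$. Furthermore,
    \begin{equation*}
        2\sin\frac{\Lambda_\infty}2 \geq 2\sin\psi_\infty - |c_\infty| > 2\sin\frac L2.
    \end{equation*}
    The sine decreases on $[L/2, \pi]$, so for all $t$
    \begin{equation}\label{eq:Lambda_small}
        \Lambda(t) \leq \Lambda_\infty < L.
    \end{equation}

    \emph{Step 2: if $\eta(t) \leq 0$, then $\gamma(t) \geq \rho$.} By \eqref{eq:mean}, $\gamma$ does not increase from the time $t$ until the next zero of $\eta$, where $\gamma = r \geq \rho$. If there is no such zero, then $\gamma$ never increases again and \eqref{eq:limit} applies.

    \emph{Step 3: the evolution of the path.} If $\theta_E(0) \leq \phi$, then both arcs lie on the left turning circles. In this case $|c(0)| = s$ and $\Lambda(0) = L$, contrary to \eqref{eq:Lambda_small}. So the first arc turns right. At $t = 0$ the number $\chi = m - \phi$ then satisfies $\chi > \psi$, $\chi \geq -\psi$ and $s + 2\chi = L$, and \eqref{eq:csc} takes the form
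    \begin{equation}\label{eq:w}
        w \eqdef \gamma + i(\eta + 2\cos\psi) = (s + 2i)e^{-i\chi}.
    \end{equation}
    We use \eqref{eq:w} to extend $s = \sqrt{|w|^2 - 4}$ and $\chi$ to continuous functions of time, up to and including the first moment $t_* \in [0, +\infty]$ when $s = 0$. In real form,
    \begin{equation}\label{eq:w_real}
        \gamma = 2\sin\chi + s\cos\chi, \qquad -\eta = 2(\cos\psi - \cos\chi) + s\sin\chi.
    \end{equation}
    From \eqref{eq:mean} and $\dot\psi = 1 - \dot m$ we get $\dot w = -\dot m(iw + 2e^{-i\psi})$. Therefore, for $t < t_*$,
    \begin{equation*}
        \dot s + 2\dot\chi = \re(\dot we^{i\chi}) = 2\dot m(1 - \cos(\chi - \psi)) \geq 0,
    \end{equation*}
    and the inequality $s + 2\chi \geq L$ persists. The equality $\chi = \pi$ would give $\gamma = -s \leq 0$. The equality $\chi = \psi$ would give $ce^{-im} = w - 2ie^{-i\psi} = se^{-i\psi}$, so that $\Lambda = s + 2\chi \geq L$. Both are impossible, and thus $\psi < \chi < \pi$ throughout.

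    If $t_* < +\infty$, then $\chi(t_*) \geq L/2 \geq -\psi(0) \geq -\psi(t_*)$. So $|\psi| \leq \chi < \pi$ at that moment, and \eqref{eq:w_real} gives $\eta \leq 0$ and $\gamma = 2\sin\chi \leq 2\sin(L/2) < \rho$. This contradicts Step 2.

    If $t_* = +\infty$, then $0 < \psi < \chi < \pi$ at the times $t_j$ for large $j$. Both terms in the expression for $-\eta$ in \eqref{eq:w_real} are nonnegative there, and their sum tends to zero. Hence $\chi(t_j) \to \psi_\infty$ and $s(t_j) \to 0$. It follows that $L \leq 2\psi_\infty \leq \Lambda_\infty$, which contradicts \eqref{eq:Lambda_small}. \qed
\end{proof}

\subsection{Second turn}

If $t_0$ is finite, then by \eqref{eq:lock} the state at that time is locked or has $\gamma = 0$. In the latter case the cars are mirror images of each other, but they may be moving apart. One more maneuver is then needed.

\begin{lemma}\label{lem:second}
    From a state with $\gamma = 0$, the pursuer can reach a locked state within time $3 + 5\pi/2$, staying within distance $5$ of its starting point.
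\end{lemma}
\begin{proof}
    If the state is not locked, then $\eta\sin\psi > 0$. Adding a multiple of $2\pi$ to $\theta_P$, we make $0 < \psi < \pi$ and $\eta > 0$. As long as $\eta < 3\sin^2\psi$, the pursuer uses $u = -v$. By \eqref{eq:mean}, $\gamma$ remains zero and $\dot\eta = 2\sin\psi$. Thus $\eta$ increases, $\sin\psi$ cannot vanish, and the derivative of $\sqrt\eta$ exceeds $1/\sqrt3$. Since $\sqrt\eta < \sqrt3$, this stage lasts at most $3$ units of time.

    Now $\gamma = 0$ and $\eta \geq 3\sin^2\psi > 0$. A reflection followed by the addition of $2\pi$ to $\theta_P$ preserves $\eta$ and replaces $\psi$ by $\pi - \psi$. So we may assume that $\psi = \pi - \delta$ with $0 < \delta \leq \pi/2$. The inequalities $\delta - \sin\delta \leq \delta^3/6$ and $\delta \leq (\pi/2)\sin\delta$ give
    \begin{equation*}
        4(\delta^2 - \sin^2\delta) \leq \frac43\delta^4 \leq \frac{\pi^4}{12}\sin^4\delta < 9\sin^4\delta \leq \eta^2.
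    \end{equation*}
    By \eqref{eq:centres}, this means that $|c| > 2\delta$, that is, $\Lambda > 2\pi$. The vector $c$ has an argument $\phi \in (m + \pi/2, m + \pi)$. For this $\phi$, the inequality $g(|a|) \geq -g(a)$ yields
    \begin{equation*}
        N_\phi \geq \re(ce^{-i\phi}) + 2\psi = \Lambda > 2\pi.
    \end{equation*}

    The pursuer now uses $u = +1$ until the state is locked. It moves on a circle of diameter $2$. Suppose that no locked state occurs during $5\pi/2$ units of time. Then the conditions $\gamma \geq 0$ and $\pi/2 \leq \psi < \pi$ persist. Indeed, by \eqref{eq:lock}, $\psi$ cannot reach $\pi$ while $\gamma \geq 0$, and at a zero of $\gamma$ we must have $\eta > 0$, so that $\gamma$ does not decrease nearby. At the start of the turn, $m - \phi < 0$ and $\theta_P - \phi > -\pi/2$. At its end, $m - \phi = \theta_P - \phi - \psi > \pi$. At an intermediate moment \eqref{eq:N_end} gives $N_\phi \leq 2\pi$, contrary to monotonicity. \qed
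\end{proof}

\section{Barrier}\label{sec:barrier}

We can now match the pursuer's guarantee with the evader's.

\begin{theorem}\label{thm:proper}
    Let the arena be roomy, and suppose that a proper path of length $L \geq \pi$ leads from the evader's initial configuration to the pursuer's one.
    \begin{itemize}
        \item[(a)] If $L < 2\pi$, then the state belongs to $\mathcal{F}_\ell$ for $\ell < 2\sin(L/2)$ and to $\mathcal{W}_\ell$ for $\ell > 2\sin(L/2)$.
        \item[(b)] If $L \geq 2\pi$, then the state belongs to $\mathcal{W}_0$, and the pursuer guarantees $t_f \leq 22\Delta^3$.
    \end{itemize}
\end{theorem}
\begin{proof}
    A path of length less than $2\pi$ that ends at $P(0)$ lies in $\Omega$. So the assertion about $\mathcal{F}_\ell$ follows from Proposition~\ref{prop:trailing}.

    The pursuer makes the first turn until the time $t_0$. If $t_0$ is finite, it applies Lemma~\ref{lem:second}, unless the state is locked already, and then Proposition~\ref{prop:locked}. Every switch takes place at the first entry into a closed set, so this rule is a strategy. Until the lock the pursuer is within distance $2 + 5$ of $P(0)$. Hence it remains in $\Omega$, and $\Omega$ is $22$-roomy at the point where the lock occurs. Thus the pursuer wins, for any $\ell \geq 0$, whenever $t_0 < +\infty$. In case (b), Lemma~\ref{lem:first} gives $t_0 \leq 2\pi$, and the total time is at most $5\pi + 3 + 21\Delta^3 \leq 22\Delta^3$. In case (a) with $t_0 = +\infty$, the pursuer stays on a circle in $\Omega$, and the same lemma shows that $r$ falls below every $\ell > 2\sin(L/2)$. \qed
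\end{proof}

By Lemma~\ref{lem:proper}, this theorem applies to every CSC path of length between $\pi$ and $2\pi$, at any distance. It also applies to every state with $r \geq 4$, where it takes the following form.

\begin{theorem}\label{thm:dubins}
    Let the arena be roomy, let $r(0) \geq 4$, and let $\ell^*$ be given by \eqref{eq:threshold}. The state belongs to $\mathcal{F}_\ell$ for $\ell < \ell^*$ and to $\mathcal{W}_\ell$ for $\ell > \ell^*$. It belongs to $\mathcal{W}_0$ if and only if $D \geq 2\pi$, and in that case the pursuer guarantees $t_f \leq 22\Delta^3$.
\end{theorem}
\begin{proof}
    If $D < 2\pi$, then a shortest path lies in $\Omega$, and Proposition~\ref{prop:trailing} gives escape for $0 \leq \ell < \ell^*$. By Lemma~\ref{lem:proper} there is a proper path, and its length satisfies $L \geq D \geq 4 > \pi$. Either $L \geq 2\pi$, which is always so when $D \geq 2\pi$, or else $2\sin(L/2) \leq \ell^*$. Theorem~\ref{thm:proper} gives the remaining assertions. \qed
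\end{proof}

For example, let the evader start directly behind the pursuer, with the same heading, at a distance $r \in [\pi, 2\pi]$. In the whole plane it can keep the distance $r$ by copying the pursuer's control. In a roomy arena the threshold is $2\sin(r/2)$, which decreases from $2$ to $0$ as the initial distance grows.

To describe the barrier, we pass to the reduced coordinates $(x, y, \theta)$ of \cite{bg}. In them the pursuer is at the origin, its velocity points along the $y$-axis, and angles are counted clockwise. For $0 \leq \ell < 2$ put
\begin{equation*}
    L_\ell \eqdef 2\pi - 2\arcsin\frac\ell2 \in (\pi, 2\pi].
\end{equation*}
Let $\Sigma_\ell$ be the set of states from which a CSC path of length $L_\ell$ leads to the pursuer's configuration. Denote the lengths of the two arcs by $\tau_1, \tau_2 \geq 0$, where $s = L_\ell - \tau_1 - \tau_2 \geq 0$, and their directions by $\upsilon_1, \upsilon_2 \in \{-1, +1\}$, where $+1$ is clockwise. Integrating backward from the pursuer shows that $\Sigma_\ell$ is the union of the four surfaces
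\begin{equation*}
    \begin{aligned}
        &x = \upsilon_1(\cos\varphi - \cos\theta) - s\sin\varphi + \upsilon_2(1 - \cos\varphi),\\
        &y = \upsilon_1(\sin\theta - \sin\varphi) - s\cos\varphi + \upsilon_2\sin\varphi,\\
        &\theta = \varphi - \upsilon_1\tau_1, \qquad \text{where } \varphi = -\upsilon_2\tau_2.
    \end{aligned}
\end{equation*}

\begin{proposition}\label{prop:barrier}
    Let the arena be roomy and $0 \leq \ell < 2$. Then $\Sigma_\ell \subset \mathcal{B}_\ell$, and the two sets coincide in the region $r > 4$.
\end{proposition}
\begin{proof}
    Take a point of $\Sigma_\ell$ and use Lemma~\ref{lem:proper} and Theorem~\ref{thm:proper}. Shortening its path slightly gives states in $\mathcal{F}_\ell$. If $\ell > 0$, lengthening the path slightly gives states in $\mathcal{W}_\ell$. If $\ell = 0$, the point itself is in $\mathcal{W}_0$. So $\Sigma_\ell \subset \mathcal{B}_\ell$.

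    Conversely, take a point of $\mathcal{B}_\ell$ with $r > 4$. All nearby states have proper paths, whose lengths lie between $4$ and $r + 4\pi$. By Theorem~\ref{thm:proper}, these lengths are at most $L_\ell$ for states in $\mathcal{F}_\ell$ and at least $L_\ell$ for states in $\mathcal{W}_\ell$. A limit of proper paths is proper. Passing to subsequences, we obtain two proper paths at the given point, of lengths $L'$ and $L''$ with $4 \leq L' \leq L_\ell \leq L''$. If $L' < L_\ell$, then for any $\ell'$ strictly between $\ell$ and $2\sin(L'/2)$ the first path would place the point in $\mathcal{F}_{\ell'}$ and the second in $\mathcal{W}_{\ell'}$. These sets are disjoint, so $L' = L_\ell$. \qed
\end{proof}

\section{Critical capture radius}\label{sec:critical}

The thresholds found above never exceed $2$. For convex arenas this bound needs neither roominess nor a restriction on the evader's initial configuration. The second half of the following proof is the familiar total curvature argument for simple pursuit \cite{abg}.

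\begin{theorem}\label{thm:critical}
    Let $\Omega$ be convex and contain one of the pursuer's two initial turning circles. If $\ell < 2$, then $\mathcal{F}_\ell$ is not empty. If $\ell > 2$, then every state belongs to $\mathcal{W}_\ell$.
\end{theorem}
\begin{proof}
    For $\ell < 2$, place the evader on this circle, half a turn behind the pursuer, and apply Proposition~\ref{prop:trailing} with $L = \pi$.

    Let $\ell > 2$. Before termination we have $|\omega| \leq 2/\ell < 1$. The pursuer drives around the circle. By \eqref{eq:los}, $\beta$ changes monotonically at a rate of at least $1 - 2/\ell$, so after a finite time the pursuer points at the evader. We restart the clock at this moment. From then on the pursuer follows $\dot P = (E - P)/r$, which requires the admissible control $u = (\sin\alpha)/r$. With $I(t) = \int_0^t\mathrm{d}\tau/r$ we have
    \begin{equation*}
        P(t) = e^{-I(t)}\left(P(0) + \int_0^te^{I(\tau)}\dot I(\tau)E(\tau)\:\mathrm{d}\tau\right).
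    \end{equation*}
    This is a weighted mean of points of $\Omega$, so $P(t) \in \Omega$ for $t \leq t_f$. Also, $u^2 \leq (1 - \cos\alpha)/2 = -\dot r/2$. If $t_f$ were infinite, $u^2$ would be integrable. By the Cauchy--Schwarz inequality, the total turning on $[t, t + 2\Delta]$ would then tend to zero as $t \to +\infty$. Hence $|P(t + 2\Delta) - P(t)| \to 2\Delta$, which is impossible in $\Omega$. \qed
\end{proof}

Trailing works because the pursuer has to stay in the arena too. If only the evader is confined, nothing is left of the escape set.

\begin{corollary}
    Suppose that the evader must stay in a compact set $\Omega$, while the pursuer may move in the whole plane. Then the pursuer can force a collision from every initial state.
\end{corollary}
\begin{proof}
    The pursuer drives straight until its distance from $\Omega$ is at least $2\pi$. Then $D \geq r \geq 2\pi$. Apply Theorem~\ref{thm:dubins} to a disc that is centred at the pursuer, has radius at least $30$, and contains $\Omega$. The evader never leaves this disc, so the game ends in a collision. \qed
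\end{proof}

\section{Conclusions}\label{sec:conclusions}

Confining both cars to a bounded arena changes the outcome of the GTIC, and the change does not disappear as the arena grows. In a roomy arena, and from initial distances of at least $4$, the evader can guarantee no more than it obtains by taking a shortest path to the pursuer's initial configuration and then following the pursuer's track. If that path is at least as long as a full turning circle, the pursuer forces a collision. At distances greater than $4$ the barrier is given by four explicit surfaces that do not depend on the arena.

Several questions are not settled here. The main one concerns the states with $r < 4$ that have no proper path of length at least $\pi$. Proposition~\ref{prop:trailing} and, for convex arenas, Theorem~\ref{thm:critical} give bounds for them, but we do not know the exact threshold in general, or whether it is independent of the arena. We have not decided who wins when the capture radius equals a positive threshold exactly. Finally, it would be of interest to find the smallest disc that can replace the disc of radius $30$, and the true order of the capture time as a function of the diameter.

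\end{document}
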